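\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\Dcon}{\stackrel{\mathcal{D}}{\rightarrow}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diam}{diam}

\title{On a short proof of the minimum contrast limit theorem for multivariate spatial point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
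\maketitle

\begin{abstract}
The minimum contrast estimator of Zhu, Yang, Jun and Cook fits a multivariate stationary point process through powers of its scaled $K$-function matrix. This article gives a short and complete proof that the estimator is strongly consistent and asymptotically normal. Consistency follows from the triangle inequality, and all second moment calculations follow from one covariance identity. The central limit theorem is obtained by cutting the sampling window into cubes and regrouping them into copies of a smaller window. We keep the original mixing rate, cumulant order, windows and edge corrections. We also state the integrability that the original proof uses tacitly, and show by examples that the theorem is false without it.
\end{abstract}

\section{Introduction}

The likelihood of a spatial point process is seldom tractable. A common alternative is minimum contrast (MC) estimation, which matches a summary such as the $K$-function (Ripley, 1976) to its nonparametric estimate. For a single type of point, its large sample theory was developed by Heinrich (1992) and Guan and Sherman (2007). Biscio and Lavancier (2017) proved strong consistency and asymptotic normality for determinantal processes.

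Zhu, Yang, Jun and Cook (2022; hereafter ZYJC) extended the method to several types. Their main result, Theorem 4.2, asserts strong consistency and asymptotic normality, and we are not aware of a proof other than theirs. That proof uses eigenvalue inequalities for the trace of a matrix product, a covariance formula with seven cases, and a sub-block argument that is needed twice. The removal of the edge correction is referred to Biscio and Svane (2022), and one step of the sub-block argument to Pawlas (2009).

We simplify the proof in three ways. First, the contrast is a squared Hilbert space distance, so the classical minimum distance argument (cf.\ Wolfowitz, 1957) replaces the eigenvalue inequalities. Second, the covariances of sums over close pairs are governed by a finite measure, whose explicit form is never needed. This is an instance of the expansion of Leonov and Shiryaev (1959), and it handles the edge correction, the blocking error and the limiting covariance together. Lastly, we prove one central limit theorem, for additive set functions, which covers both the $K$-function and the score. It is a spatial version of the uniform integrability criterion of Denker (1986) and Mori and Yoshihara (1986). Separated blocks (Rosenblatt, 1956) and the comparison of a characteristic function with a power of that of a shorter sum (cf.\ Jakubowski, 1993) are classical. Our variation is to regroup the blocks into copies of an earlier sampling window, so that nothing beyond a variance bound is required of the blocks.

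The printed statement needs two corrections. The minimizer is unique only for large $n$, and the integrals over distance have to be dominated (Assumption \ref{a:int}). The original proof uses such domination without stating it, and it is our only addition to the hypotheses. In return, the second moment condition of ZYJC, their Assumption 4.2(iii), is not needed.

Sections \ref{s:pair} and \ref{s:mc} introduce pair sums and the estimator. Section \ref{s:samp} states the assumptions and results, and Section \ref{s:prac} checks the integrability in standard models. The proofs occupy Appendices \ref{ap:edge}--\ref{ap:proof}. Appendix \ref{ap:ex}, on which the proofs do not depend, shows that the corrections cannot be omitted.

\section{Joint intensity functions and pair sums}\label{s:pair}

Let $X=(X_1,\dots,X_m)$ be a stationary point process on $\R^d$ in which no two points, of the same or different types, coincide. Its joint intensities $\lambda$ and cumulant intensities $\gamma$ are defined by
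\begin{align}
\E\sum^{\neq}_{x_1\in X_{i_1},\dots,x_q\in X_{i_q}}f(x_1,\dots,x_q)&=\int f\,\lambda_{i_1\dots i_q}\,dx_1\cdots dx_q,\qquad f\ge0,\label{e:camp}\\
\lambda_{i_1\dots i_q}(x_1,\dots,x_q)&=\sum_{\pi}\prod_{I\in\pi}\gamma_{(i_a)_{a\in I}}\big((x_a)_{a\in I}\big).\label{e:part}
\end{align}
Here the first sum is over distinct points, and $\pi$ runs over the partitions of $\{1,\dots,q\}$. We will assume that, for all choices of types,
\begin{equation}\label{e:cum}
\int|\gamma_{i_1\dots i_q}(0,x_2,\dots,x_q)|\,dx_2\cdots dx_q<\infty,\qquad q=2,3,4.
\end{equation}

Fix a range $R>0$. For a bounded measurable function $f$ on $\R^d\times\{\|u\|\le R\}$ with bounded support, define the pair sum
\[
T_{ij}(f)=\sum_{x\in X_i,\ y\in X_j:\ 0<\|y-x\|\le R}f(x,y-x).
\]

\begin{lemma}\label{l:nu}
Under \eqref{e:cum}, there are finite signed measures $\nu_{ij,kl}$ such that, for all such $f$ and $f'$,
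\begin{equation}\label{e:nu}
\cov\{T_{ij}(f),T_{kl}(f')\}=\int\Big\{\int f(x,u)f'(x+z,u')\,dx\Big\}\,\nu_{ij,kl}(du,du',dz).
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{ap:cov}.\end{proof}

Using the total variation measure, define the bounded function
\[
\tau_{ij}(h)=\big(|\nu_{ij,ij}|\{\|u\|\le h,\ \|u'\|\le h\}\big)^{1/2},\qquad 0\le h\le R.
\]
The Cauchy--Schwarz inequality, applied to the inner integral in \eqref{e:nu}, gives
\begin{equation}\label{e:var}
\var T_{ij}(f)\le\tau_{ij}(h)^2\int a(x)^2\,dx\quad\text{whenever}\quad|f(x,u)|\le a(x)\one\{\|u\|\le h\}.
\end{equation}

\section{The multivariate minimum contrast method}\label{s:mc}

\subsection{The scaled $K$-function and its estimator}

The (cross) $K$-function of $(X_i,X_j)$, multiplied by the two first-order intensities, is
\[
Q_{ij}(h)=\int_{\|u\|\le h}\lambda_{ij}(0,u)\,du .
\]
It is continuous and nondecreasing. Its estimator in a window $D_n$ is
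\[
\hQ_{ij,n}(h)=|D_n|^{-1}T_{ij}(f_{n,h}),\qquad f_{n,h}(x,u)=b(x,u)\,\one\{x\in D_n,\ x+u\in D_n,\ \|u\|\le h\}.
\]
Write $D_n^{-s}$ for the set of points at distance more than $s$ from the complement of $D_n$. The edge correction $b$ is one of the following:
\begin{itemize}
\item[(i)] translation correction, $b_1=|D_n|/|D_n\cap(D_n-u)|$;
\item[(ii)] minus sampling, $b_2=\one\{x\in D_n^{-h}\}\,|D_n|/|D_n^{-h}|$;
\item[(iii)] if $X$ is isotropic, Ripley's correction $b_3$, where $1/b_3$ is the fraction of the sphere with center $x$ and radius $\|u\|$ that lies in $D_n$.
\end{itemize}
We put $\hG_{ij,n}(h)=|D_n|^{1/2}\{\hQ_{ij,n}(h)-Q_{ij}(h)\}$.

\subsection{The contrast and its minimizer}

Let $Q_{ij}(h;\theta)$, $\theta\in\Theta\subset\R^p$, be the $Q$-functions of a parametric model, with $Q_{ij}(h;\theta_0)=Q_{ij}(h)$. Fix powers $c_{ij}>0$ and a bounded measurable weight $w\ge0$. For matrix-valued functions on $[0,R]$, let
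\[
\langle A,A'\rangle=\sum_{i,j=1}^m\int_0^RA_{ij}(h)A'_{ij}(h)w(h)\,dh,\qquad\|A\|_w^2=\langle A,A\rangle .
\]
Let $F_\theta$ and $\hF_n$ have entries $F_{ij}(h;\theta)=Q_{ij}(h;\theta)^{c_{ij}}$ and $\hQ_{ij,n}(h)^{c_{ij}}$. The trace contrast of ZYJC is then
\[
U_n(\theta)=\|F_\theta-\hF_n\|_w^2,
\]
and the MC estimator $\hth$ is any measurable choice of minimizer of $U_n$ over $\Theta$.

\section{Sampling properties of the estimator}\label{s:samp}

\subsection{Assumptions}

Throughout, the windows $D_1\subset D_2\subset\cdots$ are convex, with volume $|D_n|\asymp n^d$ and surface area $\asymp n^{d-1}$. We discard finitely many $n$, so that the edge corrections are well defined.

Let $\mathcal F(E)$ be the $\sigma$-field generated by the points in $E$ and their types. Let $\alpha_v(s)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\mathcal F(E)$ and $A'\in\mathcal F(E')$, where $E,E'$ are congruent compact convex sets of volume at most $v$ at $\ell_\infty$-distance at least $s$.

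\begin{assumption}\label{a:proc}
The process $X$ is ergodic and satisfies \eqref{e:cum}. Moreover:
\begin{itemize}
\item[(i)] $\sup_{v>0}\alpha_v(s)/\max(v,1)=O(s^{-d-\varepsilon})$ as $s\to\infty$, for some $\varepsilon>0$;
\item[(ii)] for all $i,j$ and $h\in[0,R]$, there is $\delta>0$ with $\sup_n\E|\hG_{ij,n}(h)|^{2+\delta}<\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a:par}
\begin{itemize}
\item[(i)] $\Theta$ is compact with $\theta_0$ in its interior, each $Q_{ij}(h;\cdot)$ is continuous, and $\|Q(\cdot;\theta)-Q(\cdot;\theta_0)\|_w>0$ for $\theta\ne\theta_0$.
\item[(ii)] Each $Q_{ij}(h;\cdot)$ is twice continuously differentiable.
\end{itemize}
\end{assumption}

These are Assumptions 4.1 and 4.2(i)--(ii) and condition (4.5) of ZYJC. Their injectivity condition has to be read in $\|\cdot\|_w$, since the contrast cannot distinguish functions at distance zero.

Let $\nabla$ denote differentiation in $\theta$, and put
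\[
g_{ij}(h)=c_{ij}Q_{ij}(h)^{c_{ij}-1}\nabla F_{ij}(h;\theta_0)=c_{ij}^2\,Q_{ij}(h)^{2c_{ij}-2}\,\nabla Q_{ij}(h;\theta_0),
\]
with $g_{ij}(h)=0$ if $Q_{ij}(h)=0$. The last assumption licenses the interchange of limits with integrals over $h$.

\begin{assumption}\label{a:int}
For all $i,j$:
\begin{itemize}
\item[(i)] on a fixed closed ball $\Theta_0\subset\Theta$ centered at $\theta_0$, each $F_{ij}(h;\cdot)$ is twice continuously differentiable, and
$\int_0^R\sup_{\theta\in\Theta_0}\{\|\nabla F_{ij}\|^2+\|\nabla^2F_{ij}\|\}\,w\,dh<\infty$;
\item[(ii)] $\int_0^R\|g_{ij}\|\,\tau_{ij}\,w\,dh<\infty$.
\end{itemize}
\end{assumption}

\begin{remark}
Both parts are tacit in Appendix C.2 of ZYJC. There, $U_n$ is differentiated twice under the integral sign and a limit is taken in the Hessian, for which (i) is the usual condition. Part (ii) follows from (i) if $c_{ij}\ge1$. If $c_{ij}<1$, their linearization of the power bounds, uniformly in $h$, a factor that is a constant multiple of the norm of $g_{ij}(h)$ wherever $\hQ_{ij,n}(h)=0$. It thus treats $g_{ij}$ as bounded, which is stronger than (ii). The theorem fails if either part is deleted (Examples \ref{x:env} and \ref{x:tau}).
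\end{remark}

\subsection{Asymptotic results}

The first theorem concerns the estimated $Q$-function. Taking $\mu$ to be a point mass recovers Theorem 4.1 of ZYJC.

\begin{theorem}\label{t:Q}
If $X$ is ergodic with locally integrable second-order intensities, then for all $i,j$,
\begin{equation}\label{e:unif}
\sup_{0\le h\le R}|\hQ_{ij,n}(h)-Q_{ij}(h)|\to0\quad\text{almost surely}.
\end{equation}
Under Assumption \ref{a:proc}, the limits $\sigma_{ij,kl}(s,h)=\lim_n\cov\{\hG_{ij,n}(s),\hG_{kl,n}(h)\}$ exist. If, further, $\mu$ is a finite measure on $[0,R]$ and the real functions $a_{ij}$ satisfy $\int|a_{ij}|\tau_{ij}\,d\mu<\infty$, then
\begin{equation}\label{e:lin}
\sum_{i,j}\int a_{ij}\hG_{ij,n}\,d\mu\Dcon\mathcal N(0,\sigma^2),\qquad
\sigma^2=\sum_{i,j,k,l}\iint a_{ij}(s)a_{kl}(h)\sigma_{ij,kl}(s,h)\,\mu(ds)\mu(dh).
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{ap:Q}.\end{proof}

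For the main theorem, we need the matrices (4.12) and (4.13) of ZYJC, which in our notation are
\[
B=\langle\nabla F_{\theta_0},\nabla F_{\theta_0}^\top\rangle,\qquad
S=\sum_{i,j,k,l}\int_0^R\!\!\int_0^R g_{ij}(s)g_{kl}(h)^\top\sigma_{ij,kl}(s,h)\,w(s)w(h)\,ds\,dh .
\]

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:proc} and \ref{a:par}(i), $U_n$ attains its minimum, and almost surely every sequence of minimizers converges to $\theta_0$. Suppose also that Assumptions \ref{a:par}(ii) and \ref{a:int} hold and that $B$ is invertible. Then, almost surely, the minimizer is unique for all large $n$, and
\[
|D_n|^{1/2}(\hth-\theta_0)\Dcon\mathcal N(0,B^{-1}SB^{-1}).
\]
\end{theorem}
\begin{proof}See Appendix \ref{ap:main}.\end{proof}

\begin{remark}
ZYJC state that $\hth$ exists uniquely. Their argument shows that all minimizers have the same limit, which is the first assertion above. Uniqueness at a fixed $n$ is false in general (Example \ref{x:uniq}).
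\end{remark}

\section{Checking the integrability in practice}\label{s:prac}

Suppose that $Q_{ij}(h;\theta)\asymp h^d$ and that its first two $\theta$-derivatives are $O(h^d)$, uniformly on $\Theta_0$. Suppose also that $\tau_{ij}(h)^2=O(h^d)$. Then the derivatives of $F_{ij}$ are bounded and $\|g_{ij}\|\tau_{ij}=O(h^{d(2c_{ij}-1/2)})$. Hence Assumption \ref{a:int} holds when
\begin{equation}\label{e:thr}
c_{ij}>\frac14-\frac1{2d},
\end{equation}
which on the line and in the plane allows every positive power. By comparison, Biscio and Lavancier (2017) require a power of at least $2$ when the integration starts at zero.

These conditions hold for the log-Gaussian Cox models with exponential covariances used by ZYJC. Their pair correlations are exponentials of the covariances, and their normalized joint intensities are products of pair correlations (M{\o}ller et al., 1998). This gives the bounds on $Q_{ij}$. It also shows that the joint intensities are bounded and that $\int|\lambda_{ijij}(0,u,z,z+u')-\lambda_{ij}(0,u)\lambda_{ij}(0,u')|\,dz$ is bounded in $u,u'$, whence $\tau_{ij}(h)^2=O(h^d)$.

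The threshold \eqref{e:thr} is sharp. For a Poisson process with intensity $\theta$, power $c$ and $w\equiv1$, we have $\sigma(s,h)\asymp\min(s,h)^d$ and $g(h)\asymp h^{d(2c-1)}$. Thus $S$ is finite exactly when \eqref{e:thr} holds.

\section{Concluding remarks}

In this proof, ergodicity yields consistency, the cumulant condition enters only through Lemma \ref{l:nu}, and mixing enters only through Lemma \ref{l:clt}. The latter uses mixing between two congruent cubes and uniform integrability along the given windows. It does not refer to pairs of points, so it also applies to other additive statistics of bounded range.

\appendix

\section{A comparison with the uncorrected pair count}\label{ap:edge}

In the appendices, $C$ denotes constants that do not depend on $n$ or $h$, and $\|\cdot\|_2$ is the norm of $L^2(P)$. Let $E_n=D_n\setminus D_n^{-R}$.

\begin{lemma}\label{l:edge}
\begin{itemize}
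\item[(i)] $|D_n\setminus D_n^{-s}|\le Csn^{d-1}$ for all $s>0$, $D_n$ contains a ball of radius $n/C$, and $\diam D_n\le Cn$.
\item[(ii)] For $0<\|u\|\le h\le R$, we have $|f_{n,h}(x,u)-\one_{D_n}(x)|\le C\{n^{-1}\one_{D_n}(x)+\one_{E_n}(x)\}$.
\item[(iii)] $\E\,\hQ_{ij,n}(h)=Q_{ij}(h)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sets $D_n^{-s}$ are convex subsets of $D_n$, so their surface areas are at most that of $D_n$. Integrating over $s$ gives the first bound. Hence $D_n^{-n/C}$ contains a point $x_0$, which is the center of the required ball. For $x\in D_n$, the convex hull of $x$ and this ball has volume at least $n^{d-1}\|x-x_0\|/C$, so $\|x-x_0\|\le Cn$.

(ii) If $x\in D_n^{-R}$, then $x+u\in D_n$ and $1\le b\le|D_n|/|D_n^{-R}|\le1+C/n$. It remains to bound $b$ for $x\in E_n$. The same upper bound holds there for $b_1$ and $b_2$. For $b_3$, note that a segment from $x$ to a point of $D_n$ outside the sphere crosses the sphere within $D_n$. Therefore $|D_n|\le CR^d+C(\diam D_n)^d/b_3$, and $b_3\le C$ for large $n$.

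(iii) For $b_1$ and $b_2$, we have $\int f_{n,h}(x,u)\,dx=|D_n|$ when $\|u\|\le h$. For $b_3$, this holds after averaging over the direction of $u$, on which $\lambda_{ij}(0,u)$ does not depend. Now apply \eqref{e:camp}.
\end{proof}

\section{The covariance of pair sums}\label{ap:cov}

\begin{proof}[Proof of Lemma \ref{l:nu}]
The product $T_{ij}(f)T_{kl}(f')$ is a sum over two pairs $(x,y)$ and $(x',y')$. Split it according to which points the pairs share, and apply \eqref{e:camp} and \eqref{e:part}. Its expectation becomes a finite sum of integrals of $f(x,y-x)f'(x',y'-x')$ against products of cumulant intensities in two, three or four variables. Subtracting $\E T_{ij}(f)\,\E T_{kl}(f')$ removes exactly the four-variable terms in which no factor involves both pairs. In every remaining term, the variables are therefore connected through the factors and the constraints $\|y-x\|\le R$ and $\|y'-x'\|\le R$.

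Take one such term and set $x=0$. Order its factors so that the first contains $x$, and each later one contains a variable constrained to lie within $R$ of a variable in an earlier factor. Integrate their absolute values in reverse order. By stationarity, the first factor contributes at most the integral in \eqref{e:cum}, and each later one at most $CR^d$ times such an integral. (For a factor in one variable, read the intensity in place of the integral.) Thus the term defines a finite signed measure in $(u,u',z)=(y-x,\,y'-x',\,x'-x)$. Let $\nu_{ij,kl}$ be the sum of these measures.
\end{proof}

For a bounded Borel set $A$, let $M_{ij}(h,A)$ count the pairs $x\in X_i\cap A$, $y\in X_j$ with $0<\|y-x\|\le h$. Since $y$ need not lie in $A$, this count is additive in $A$. Its centered version is $Z_{ij}(h,A)=M_{ij}(h,A)-|A|Q_{ij}(h)$.

\begin{lemma}\label{l:L2}
Under \eqref{e:cum},
\begin{equation}\label{e:L2}
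\|Z_{ij}(h,A)\|_2\le\tau_{ij}(h)|A|^{1/2},\qquad
\big\|\hG_{ij,n}(h)-|D_n|^{-1/2}Z_{ij}(h,D_n)\big\|_2\le C\tau_{ij}(h)n^{-1/2}.
\end{equation}
In particular, $\|\hG_{ij,n}(h)\|_2\le C\tau_{ij}(h)$. Moreover, $\sigma_{ij,kl}(s,h)$ exists and equals $\nu_{ij,kl}\{\|u\|\le s,\ \|u'\|\le h\}$.
\end{lemma}

\begin{proof}
Apply \eqref{e:var}, first with $a=\one_A$ and then with the bound in Lemma \ref{l:edge}(ii), whose square has integral $O(n^{d-1})$. By Lemma \ref{l:edge}(iii), this gives \eqref{e:L2}. By \eqref{e:nu},
\[
\frac{\cov\{Z_{ij}(s,D_n),Z_{kl}(h,D_n)\}}{|D_n|}=\int_{\|u\|\le s,\ \|u'\|\le h}\frac{|D_n\cap(D_n-z)|}{|D_n|}\,d\nu_{ij,kl}.
\]
The integrand is at most one and tends to one by Lemma \ref{l:edge}(i). Dominated convergence and \eqref{e:L2} give the last assertion.
\end{proof}

\section{Proofs of the theorems}\label{ap:proof}

Besides Lindeberg's theorem, we use two classical facts.
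\begin{itemize}
\item \emph{Ergodic theorem} (Nguyen and Zessin, 1979). If $M$ is a stationary ergodic random measure with finite intensity, and $W_n$ are increasing bounded convex sets whose inradii tend to infinity, then $M(W_n)/|W_n|$ converges almost surely to the intensity.
\item \emph{Covariance inequality} (Ibragimov and Linnik, 1971, Section 17.2). If complex random variables $\xi,\xi'$ are bounded by one and measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then $|\E\xi\xi'-\E\xi\,\E\xi'|\le16\alpha$.
\end{itemize}

\subsection{A central limit theorem for additive set functions}

\begin{lemma}\label{l:clt}
Let Assumption \ref{a:proc}(i) hold. Let $Z(A)$, indexed by bounded Borel sets, be centered real random variables, finitely additive in $A$, whose laws are invariant under translation of $A$. Suppose that $\|Z(A)\|_2\le C|A|^{1/2}$ and that $Z(A)$ is determined by $X$ within distance $R$ of $A$. Put $Y_n=|D_n|^{-1/2}Z(D_n)$. If $\{Y_n^2\}$ is uniformly integrable and $\E Y_n^2\to\sigma^2$, then $Y_n\Dcon\mathcal N(0,\sigma^2)$.
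\end{lemma}

\begin{proof}
Fix $t\in\R$ and write $\varphi(A)=\E\exp\{\mathrm{i}t|D_n|^{-1/2}Z(A)\}$. By additivity,
\begin{equation}\label{e:lip}
|\varphi(A)-\varphi(A')|\le C(|A\setminus A'|/n^d)^{1/2},\qquad A'\subset A.
\end{equation}

\emph{Cutting.} Let $L=\log n$. Tile $\R^d$ by a grid of cubic cells of side $n/L$. Call the concentric cube of side $n/L-n/L^2$ in each cell a block, and let $\zeta$ be the common value of $\varphi$ on blocks. We claim that, uniformly over unions $A\subset D_n$ of any number $J\ge1$ of blocks,
\begin{equation}\label{e:fact}
\varphi(A)=\zeta^J+O(n^{-\varepsilon/2}).
\end{equation}
If $J\ge2$, a slab of width $n/L^2$ orthogonal to an axis splits $A$ into two nonempty unions of blocks, $A'$ and $A''$. Their $R$-neighborhoods lie in two congruent cubes of side $\diam D_n+2R$ at distance $n/L^2-2R$. The covariance inequality gives
\[
|\varphi(A)-\varphi(A')\varphi(A'')|\le\eta_n:=Cn^d(n/L^2)^{-d-\varepsilon}.
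\]
By induction on $J$, $|\varphi(A)-\zeta^J|\le(J-1)\eta_n$. Since $J\le CL^d$, this proves \eqref{e:fact}.

\emph{Regrouping.} Let $r=\lfloor n/\log L\rfloor$. For $s\in\{r,n\}$, let $J_s$ be the number of cells contained in $D_s$, and let $A_s$ be the union of their blocks. These cells cover $D_s^{-\sqrt d\,n/L}$, and each block misses at most a fraction $d/L$ of its cell. Hence $|D_s\setminus A_s|=O(n^d/L)=o(|D_s|)$ by Lemma \ref{l:edge}(i), and
\[
k:=\lfloor J_n/J_r\rfloor\sim|D_n|/|D_r|\asymp(\log L)^d .
\]
Any $kJ_r$ of the blocks in $A_n$ cover $D_n$ except for a set of volume $o(n^d)$. Thus \eqref{e:lip} and \eqref{e:fact} give
\[
\varphi(D_n)=\zeta^{kJ_r}+o(1),\qquad\varphi(D_r)=\zeta^{J_r}+O(L^{-1/2}).
\]
Since $|\varphi|\le1$ and $kL^{-1/2}\to0$, it follows that
\[
\E e^{\mathrm{i}tY_n}=\varphi(D_n)=\varphi(D_r)^k+o(1).
\]
Now $\varphi(D_r)^k$ is the characteristic function at $t$ of a sum of $k$ independent copies of $Y_r$, multiplied by $(|D_r|/|D_n|)^{1/2}\sim k^{-1/2}$. The variance tends to $\sigma^2$, and uniform integrability gives Lindeberg's condition. Hence $\varphi(D_r)^k\to e^{-\sigma^2t^2/2}$.
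\end{proof}

\subsection{Proof of Theorem \ref{t:Q}}\label{ap:Q}

By the ergodic theorem, almost surely $M_{ij}(h,D_n)/|D_n|\to Q_{ij}(h)$ for all rational $h\in[0,R]$ and for $h=R$. These functions are nondecreasing in $h$ and the limit is continuous, so the convergence is uniform on $[0,R]$. The ergodic theorem along $D_n^{-R}$ gives, by subtraction, $M_{ij}(R,E_n)/|D_n|\to0$. By Lemma \ref{l:edge}(ii),
\[
\sup_{h\le R}\Big|\hQ_{ij,n}(h)-\frac{M_{ij}(h,D_n)}{|D_n|}\Big|\le C\,\frac{n^{-1}M_{ij}(R,D_n)+M_{ij}(R,E_n)}{|D_n|}\to0,
\]
which proves \eqref{e:unif}.

The limiting covariances exist by Lemma \ref{l:L2}. Let $V_n$ denote the statistic in \eqref{e:lin}. We apply Lemma \ref{l:clt} to
\[
Z(A)=\sum_{i,j}\int a_{ij}(h)Z_{ij}(h,A)\,\mu(dh).
\]
By \eqref{e:L2} and Minkowski's inequality, $\|Z(A)\|_2\le C|A|^{1/2}$ and $\|V_n-Y_n\|_2\to0$. It therefore suffices to check the two conditions on $Y_n^2$ for $V_n^2$. Since $\|\hG_{ij,n}(h)\|_2\le C\tau_{ij}(h)$, dominated convergence gives $\E V_n^2\to\sigma^2$.

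For uniform integrability, split $\hG_{ij,n}(h)$ according to whether its modulus exceeds $N\tau_{ij}(h)$. This writes $V_n$ as a variable bounded by $CN$ plus a remainder whose $L^2$-norm is at most
\[
\sum_{i,j}\int|a_{ij}|\,\sup_n\big\|\hG_{ij,n}\one\{|\hG_{ij,n}|>N\tau_{ij}\}\big\|_2\,d\mu .
\]
The integrand is at most $C|a_{ij}|\tau_{ij}$, and it tends to zero as $N\to\infty$ by Assumption \ref{a:proc}(ii). So the remainder tends to zero in $L^2$, uniformly in $n$, and $\{V_n^2\}$ is uniformly integrable. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{ap:main}

Put $e_n=\hF_n-F_{\theta_0}$. By \eqref{e:unif}, almost surely $e_n\to0$ uniformly on $[0,R]$. The first two steps take place on this event.

\emph{Existence and consistency.} Since $Q_{ij}(h;\theta)\le\max_{\Theta}Q_{ij}(R;\cdot)<\infty$, bounded convergence shows that $\theta\mapsto F_\theta$ is continuous in $\|\cdot\|_w$. So $U_n$ attains its minimum, and every minimizer satisfies
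\begin{equation}\label{e:tri}
\|F_{\hth}-F_{\theta_0}\|_w\le\|F_{\hth}-\hF_n\|_w+\|e_n\|_w\le2\|e_n\|_w\to0 .
\end{equation}
The continuous function $\|F_\theta-F_{\theta_0}\|_w$ vanishes on the compact set $\Theta$ only at $\theta_0$. Hence $\hth\to\theta_0$.

\emph{Uniqueness and expansion.} By Assumption \ref{a:int}(i), for $\theta\in\Theta_0$,
\[
\tfrac12\nabla^2U_n(\theta)=\big\{\langle\nabla F_\theta,\nabla F_\theta^\top\rangle+\langle F_\theta-F_{\theta_0},\nabla^2F_\theta\rangle\big\}-\langle e_n,\nabla^2F_\theta\rangle .
\]
The term in braces is nonrandom and continuous, and at $\theta_0$ it equals the positive definite matrix $B$. The last term tends to zero uniformly on $\Theta_0$. Thus, for large $n$, $U_n$ is strictly convex on a fixed open ball around $\theta_0$ that contains all minimizers, so the minimizer is unique. Integrating the Hessian along the segment from $\theta_0$ to $\hth$, and using $\nabla U_n(\hth)=0$, we obtain
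\begin{equation}\label{e:exp}
\{B+o(1)\}(\hth-\theta_0)=\langle e_n,\nabla F_{\theta_0}\rangle .
\end{equation}

\emph{Removing the power.} We show that
\begin{equation}\label{e:score}
|D_n|^{1/2}\langle e_n,\nabla F_{\theta_0}\rangle=\sum_{i,j}\int_0^Rg_{ij}\,\hG_{ij,n}\,w\,dh+o_p(1).
\end{equation}
Fix $i,j$ and drop these indices. Distances with $Q(h)=0$ contribute nothing, because $F(h;\cdot)$ then has a minimum at $\theta_0$. Elsewhere, let $\beta=cQ^{c-1}$ and $\beta_n=(\hQ_n^c-Q^c)/(\hQ_n-Q)$, with $\beta_n=\beta$ if $\hQ_n=Q$. The error in \eqref{e:score} from this entry is at most
\[
\int|\hG_n|\,|\beta_n-\beta|\,\|\nabla F(h;\theta_0)\|\,w\,dh=\int|\hG_n|\,|\beta_n/\beta-1|\,\|g\|\,w\,dh .
\]
If $c>1$, then $\beta_n\to\beta$ uniformly, almost surely, by the mean value theorem and \eqref{e:unif}. As $\E|\hG_n(h)|\le C$, the left side is $o_p(1)$.

If $c\le1$, then $0\le\beta_n/\beta\le1/c$, and $\beta_n/\beta\to1$ almost surely for each $h$. The right side has expectation at most $C\int\tau\,\|\beta_n/\beta-1\|_2\,\|g\|\,w\,dh$. This tends to zero by Assumption \ref{a:int}(ii) and dominated convergence, and \eqref{e:score} follows.

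Finally, apply \eqref{e:lin} with $\mu(dh)=w(h)\,dh$ and $a_{ij}=t^\top g_{ij}$ for $t\in\R^p$. By the Cram\'er--Wold device, the right side of \eqref{e:score} converges to $\mathcal N(0,S)$. Together with \eqref{e:exp}, this proves the theorem. \qed

\section{Examples concerning the statement}\label{ap:ex}

Assumption 4.2(iii) of ZYJC, in the form used in their proof, bounds the $(2+\delta)$th moments of $\int_0^hg_{ij}\hG_{ij,n}w$ uniformly in $n$. Each example below satisfies it, together with Assumptions \ref{a:proc} and \ref{a:par} and the invertibility of $B$. We take $d=1$, $R=1$, $D_n=[0,n]$ and $b=b_1$.

\begin{example}[Uniqueness at a fixed $n$]\label{x:uniq}
Let $X_1,X_2$ be independent Poisson processes with intensities $\cos\theta$ and $\sin\theta$, where $\theta\in[\pi/6,\pi/3]$. Take $c_{ij}=1$ and $w\equiv1$. Then $\|F_\theta\|_w$ does not depend on $\theta$. With positive probability $D_n$ contains no points, and then every $\theta$ is a minimizer.
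\end{example}

\begin{example}[Without Assumption \ref{a:int}(i)]\label{x:env}
Take $m=c=1$, $w\equiv1$, $\Theta=[-1/2,1/2]$ and $\theta_0=0$. Let $\psi\not\equiv0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $W(x)=\sum_{k\in\mathbb Z}\epsilon_k\psi(x-k-V)$, where the fair signs $\epsilon_k$ and the uniform variable $V$ on $[0,1]$ are independent. The function $\Gamma(s)=\int_{-s}^s\cov\{W(0),W(x)\}\,dx$ is smooth, is not identically zero, and vanishes for $s\ge1$.

At $\theta=0$, take the unit Poisson process. For $\theta\ne0$, take the Cox process driven by $(1+\theta)\{1+W(x/|\theta|^{1/2})\}$. Then
\[
Q(h;\theta)=(1+\theta)^2\{2h+|\theta|^{1/2}\Gamma(h/|\theta|^{1/2})\}.
\]
The last term vanishes for $|\theta|\le h^2$, so $Q(h;\cdot)$ is smooth, $g(h)=4h$, and $B,S\in(0,\infty)$. However, $\|F_\theta-F_0\|_w\asymp|\theta|^{3/4}$ near zero. By \eqref{e:tri} and Lemma \ref{l:L2}, $\hth=O_p(n^{-2/3})$, so the normal limit fails.
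\end{example}

\begin{example}[Without Assumption \ref{a:int}(ii)]\label{x:tau}
Take $m=2$, $c_{11}=c_{22}=1$, $c_{12}=c_{21}=c=1/4$, $\Theta=[-1,1]$ and $\theta_0=0$. Let $X_1$ be a Mat\'ern hard-core process with minimum distance $3$ and intensity $\lambda$. For $k\ge1$, put $q_k=2^{-5\cdot2^k}$ and $I_k=(2^{-k},2^{1-k}]$. To form $X_2$, give each point of $X_1$ the following independent offspring for each $k$:
\begin{itemize}
\item a Poisson number, with mean $q_k^{6/5}e^{\theta}$, of batches of $q_k^{-1/5}$ points, each displaced uniformly in the first quarter of $I_k$;
\item a Poisson number, with mean $q_ke^{-2\theta}$, of single points displaced uniformly in the third quarter of $I_k$.
\end{itemize}
The process has a finite range of dependence, and the number of offspring has a finite fifth moment. Assumption \ref{a:proc} follows, using Rosenthal's inequality for part (ii). The first two derivatives of $Q_{ij}$ are $O(Q_{ij})$, so Assumption \ref{a:int}(i) holds.

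At $\theta_0$, $(Q_{12},\nabla Q_{12})$ is asymptotic to $\lambda q_k(1,1)$ on the second quarter of $I_k$, and to $\lambda q_k(2,-1)$ on the fourth. Let $w$ be constant on each of these quarters and zero elsewhere, with $\int g_{12}w$ equal to $q_k^{-9/20}$ on the second and $-q_k^{-9/20}$ on the fourth. Since $|g_{12}|\asymp q_k^{-1/2}$ there, $w$ is bounded. For fixed $h$, the statistic $n\int_0^hg_{12}\hQ_{12,n}w$ gives weight $O(1)$ to batch points and $O(q_k^{-9/20})$ to single points. As $\sum_kq_k^{1-(2+\delta)9/20}<\infty$ for $\delta=1/10$, Rosenthal's inequality gives Assumption 4.2(iii) of ZYJC. In particular, the linear term in \eqref{e:score} is tight.

The error in \eqref{e:score} is $2c^{-1}n^{1/2}\int g_{12}Q_{12}\,\rho(\xi_n)\,w\,dh$, where $\xi_n=\hQ_{12,n}/Q_{12}$ and $\rho(x)=x^c-1-c(x-1)$. We have $|\rho(x)|\le\min\{|x-1|,(x-1)^2\}$. On the second and fourth quarters of $I_l$, $\E\xi_n=1$ and $\var\xi_n=O(q_l^{-6/5}/n)$. So $I_l$ contributes $O(n^{1/2}q_l^{11/20}\min\{1,q_l^{-6/5}/n\})$ in $L^1(P)$. For $n=q_k^{-6/5}$, the sum over $l\ne k$ tends to zero as $k\to\infty$.

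With probability bounded away from zero, $D_n$ contains no batch points of level $k$ and no offspring of higher levels. On this event, $\xi_n=0$ on the second quarter of $I_k$, and $\xi_n=1/2+o_p(1)$ on the fourth. Since $\rho(0)-2\rho(1/2)=1-2^{1-c}\ne0$, the contribution of $I_k$ has order $n^{1/2}q_k^{11/20}=q_k^{-1/20}\to\infty$. By \eqref{e:exp}, whose proof does not use Assumption \ref{a:int}(ii), $n^{1/2}\hth$ is not tight.
\end{example}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item C.~A.~N. Biscio and F. Lavancier (2017). Contrast estimation for parametric stationary determinantal point processes. \emph{Scand. J. Stat.} 44, 204--229.
\item C.~A.~N. Biscio and A.~M. Svane (2022). A functional central limit theorem for the empirical Ripley's $K$-function. \emph{Electron. J. Stat.} 16, 3060--3098.
\item M. Denker (1986). Uniform integrability and the central limit theorem for strongly mixing processes. In \emph{Dependence in Probability and Statistics}. Birkh\"auser, Boston.
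\item Y. Guan and M. Sherman (2007). On least squares fitting for stationary spatial point processes. \emph{J. R. Stat. Soc. Ser. B} 69, 31--49.
\item L. Heinrich (1992). Minimum contrast estimates for parameters of spatial ergodic point processes. In \emph{Transactions of the 11th Prague Conference}, 479--492.
\item I.~A. Ibragimov and Yu.~V. Linnik (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, Groningen.
\item A. Jakubowski (1993). Minimal conditions in $p$-stable limit theorems. \emph{Stochastic Process. Appl.} 44, 291--327.
\item V.~P. Leonov and A.~N. Shiryaev (1959). On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.} 4, 319--329.
\item J. M{\o}ller, A.~R. Syversveen and R.~P. Waagepetersen (1998). Log Gaussian Cox processes. \emph{Scand. J. Stat.} 25, 451--482.
\item T. Mori and K. Yoshihara (1986). A note on the central limit theorem for stationary strong-mixing sequences. \emph{Yokohama Math. J.} 34, 143--146.
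\item X.~X. Nguyen and H. Zessin (1979). Ergodic theorems for spatial processes. \emph{Z. Wahrsch. Verw. Gebiete} 48, 133--158.
\item Z. Pawlas (2009). Empirical distributions in marked point processes. \emph{Stochastic Process. Appl.} 119, 4194--4209.
\item B.~D. Ripley (1976). The second-order analysis of stationary point processes. \emph{J. Appl. Probab.} 13, 255--266.
\item M. Rosenblatt (1956). A central limit theorem and a strong mixing condition. \emph{Proc. Natl. Acad. Sci. USA} 42, 43--47.
\item J. Wolfowitz (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28, 75--88.
\item L. Zhu, J. Yang, M. Jun and S. Cook (2022). On minimum contrast method for multivariate spatial point processes. arXiv:2208.07044. Numbering refers to the version of July 2024.
\end{list}

\end{document}
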